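# A sign condition in place of convexity for boundary control problems with quasilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Neumann control of a nonmonotone quasilinear elliptic equation in a plane polygon. The control takes values in an arbitrary compact set $K\subset[-k,k]$. The boundary cost is $l(x,y,u)+g(u)$, where $l$ is sufficiently regular and $g$ is only bounded and lower semicontinuous. No convexity in $u$ is assumed. If $l_{yu}<0$, then optimal controls exist, and away from the reentrant corners their total variation is bounded independently of $K$ and $g$. The bound holds on the whole boundary if the polygon is convex or if $l_{yu}$ does not depend on $u$. Otherwise it can fail: for every reentrant corner we construct a problem whose unique solution chatters there.

**Keywords:** optimal control, Neumann boundary control, quasilinear elliptic equation, existence without convexity, bounded variation, integer controls, chattering.

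## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon with boundary $\Gamma$ and outer unit normal $\vec n$, and let $y_u$ solve

$$
\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0&\text{in }\Omega,\\ a(x,y)\nabla y\cdot\vec n=u&\text{on }\Gamma.\end{cases}\tag{1.1}
$$

We consider the problem

$$
(\mathcal P)\quad\begin{cases}\displaystyle\min J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma\{l(x,y_u,u)+g(u)\}\,d\sigma,\\ u\in L^\infty(\Gamma),\quad u(x)\in K\ \text{ for a.a. }x\in\Gamma.\end{cases}
$$

Casas and Dhamo (2011), building on Casas and Tröltzsch (2009), analyzed this problem for box constraints. They prove existence when the boundary cost is convex in $u$, and regularity of the optimal controls when it is uniformly convex. They also prove Pontryagin's principle, and observe that under convexity it follows from the usual variational inequality. So the principle adds information only where their existence and regularity theorems do not apply. We ask whether some other property of $l$ gives existence and regularity in that case.

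We show that the sign of the mixed derivative does:

$$
\frac{\partial^2 l}{\partial y\,\partial u}(x,y,u)<0\quad\text{for all }(x,y,u).\tag{1.2}
$$

An example is $l=l_0(x,y)-\vartheta yu$ with $\vartheta>0$, which rewards the power supplied through the boundary. Under (1.2) and Assumptions 2.1–2.3 below, we prove the following.

1. Problem $(\mathcal P)$ has a solution for every nonempty compact $K\subset[-k,k]$ and every bounded lower semicontinuous $g$. This includes integer controls and concave or $L^0$ costs.
2. Away from the reentrant corners, the total variation of the optimal controls is bounded independently of $K$ and $g$. The bound holds on all of $\Gamma$ if $\Omega$ is convex or if $l_{yu}$ is independent of $u$.
3. If $K$ is finite, optimal controls switch finitely often in every polygon. For infinite $K$, infinitely many jumps of size greater than $2$ can accumulate at a reentrant corner.

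No sign, convexity or smallness condition is imposed on $L$, and no second-order sufficient condition is used. On the other hand, $K$ does not depend on $x$, and we need more regularity in $x$ than the existence theorem of Casas and Dhamo does.

Nonconvex problems are usually relaxed, see Warga (1972) and, for quasilinear equations, Pedregal (2024). Lou (2003) proved existence without convexity for certain distributed semilinear problems. Bounded variation is usually enforced by a penalty, as in Casas and Kunisch (2019) and Leyffer and Manns (2022). Buttazzo, Casado-Díaz and Maestre (2025) obtain it without a penalty for distributed sources that minimize the compliance.

The closest results concern problems with two phases. Mazari and Privat (2021) prove that optimal Robin coefficients are bang-bang, using the sign of the second variation at small scales. Our existence proof applies this idea to relaxed controls. Interfaces in related problems are studied by Monneau and Weiss (2007), by Allen and Smit Vega Garcia (2020), and, for distributed bilinear control, by Ferreri, Mazari-Fouquer and Prunier (2026).

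The idea of deriving a variation bound by comparing a minimizer with its translates comes from nonlocal minimal surfaces; see Cinti, Serra and Valdinoci (2019) and Cabré, Cinti and Serra (2021). Here the functional is not an explicit interaction energy, its second variation has no sign away from the diagonal, the data on $\Gamma$ are only Lipschitz, and there are corners. We therefore replace smooth deformations by a pair of spike variations. We know of no earlier variation bound for boundary controls that is uniform in the control set and the control cost.

Section 2 collects estimates for the state equation, and Section 3 gives an expansion of $J$. Existence is proved in Section 4 and the variation bound in Section 5. Section 6 contains the counterexamples. Two lemmas on the Laplacian in polygons are proved in the Appendix.

## 2. Study of the state equation

The following assumptions hold throughout. Condition (1.2) is used only where stated.

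**Assumption 2.1** *$\Omega$ is a bounded connected polygon with Lipschitz boundary.*

**Assumption 2.2** *$a\in C^2(\mathbb R^2\times\mathbb R)$ and $a\ge\alpha>0$. The Carathéodory functions $f$ and $L$ are of class $C^2$ in $y$. They and their first two $y$-derivatives are bounded on $\Omega\times[-M,M]$ for every $M$. Moreover, $f_y\ge0$, and $f_y\ge\alpha$ on $E\times\mathbb R$ for a set $E\subset\Omega$ of positive measure.*

**Assumption 2.3** *For a fixed $k>0$, the functions $l,l_y,l_u,l_{yu}$ exist and are locally Lipschitz on $\Gamma\times\mathbb R\times[-k,k]$. The set $K\subset[-k,k]$ is nonempty and compact, and $g:K\to\mathbb R$ is bounded and lower semicontinuous.*

We write $\|\cdot\|_1$ for the norm of $L^1(\Gamma)$. In Sections 2–5, the constants $C$ and those implied by $O(\cdot)$ may depend on $\Omega,a,f,L,l,k$ and on the local coordinates introduced below. They never depend on $K$, $g$ or the controls.

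We use three known facts.

**(F1)** For $|u|\le k$, equation (1.1) has a unique solution in $H^1(\Omega)\cap L^\infty(\Omega)$, and these solutions are bounded in $W^{1,3}(\Omega)\subset C(\bar\Omega)$ (Casas and Dhamo, 2011, Theorems 2.1 and 2.2).

**(F2)** The Neumann operator $-\Delta+1$ is an isomorphism $W^{1,3}(\Omega)\to W^{1,3/2}(\Omega)^*$ (Dauge, 1992, Corollary 3.10; Casas and Dhamo, 2011, Remark 2.1). By duality it is also an isomorphism $W^{1,3/2}(\Omega)\to W^{1,3}(\Omega)^*$.

**(F3)** $\|\psi\|_{H^1(\Gamma)}\le C\|\psi\|_*$ (Casas and Dhamo, 2011, Theorems A.1 and A.2), where

$$
\|\psi\|_*=\|\psi\|_{W^{1,3}(\Omega)}+\|\Delta\psi\|_{L^3(\Omega)}+\|\partial_n\psi\|_{L^\infty(\Gamma)}.
$$

We work with the Kirchhoff variable. Let $\mathcal A(x,y)=\int_0^ya(x,s)\,ds$, let $Y(x,\cdot)$ be the inverse of $\mathcal A(x,\cdot)$, and put $B(x,w)=(\nabla_x\mathcal A)(x,Y(x,w))$. Both $B$ and $B_w$ are of class $C^1$. A hat denotes the substitution $y=Y(x,w)$. Then $w_u=\mathcal A(\cdot,y_u)$ satisfies

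$$
\int_\Omega\{(\nabla w-B(x,w))\cdot\nabla\phi+\hat f(x,w)\phi\}\,dx=\int_\Gamma u\phi\,d\sigma\quad\forall\phi\in H^1(\Omega),\tag{2.1}
$$

and the functions $w_u$ are bounded in $W^{1,3}(\Omega)$. The function $\hat l$ has the regularity of Assumption 2.3, and $\hat l_{wu}=l_{yu}/a$. Hence (1.2) gives $\kappa>0$ such that

$$
\kappa\le-\hat l_{wu}(x,w_u(x),s)\le C\qquad(x\in\Gamma,\ |u|\le k,\ |s|\le k).\tag{2.2}
$$

**Lemma 2.1** *Let $b,c$ be measurable, with $|b|\le\Lambda$, $0\le c\le\Lambda$, and $c\ge1/\Lambda$ on $E$. Then*

$$
\langle T_{b,c}\zeta,\phi\rangle=\int_\Omega\{(\nabla\zeta-\zeta b)\cdot\nabla\phi+c\zeta\phi\}\,dx
$$

*defines an isomorphism $W^{1,3/2}(\Omega)\to W^{1,3}(\Omega)^*$. Its inverse is bounded in terms of $\Lambda,\Omega,E$.*

*Proof.* By (F2), $T_{b,c}$ is a compact perturbation of the isomorphism $T_{0,1}$, and

$$
\|\zeta\|_{W^{1,3/2}}\le C(\|T_{b,c}\zeta\|+\|\zeta\|_{L^3}).
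$$

If $T_{b,c}\zeta=0$, then $\zeta\in W^{1,3}(\Omega)$ by (F2). As in Hlaváček, Křížek and Malý (1994), test with $\zeta_\epsilon=\min(\zeta^+,\epsilon)$:

$$
\|\nabla\zeta_\epsilon\|_{L^2}^2+\Lambda^{-1}\|\zeta_\epsilon\|^2_{L^2(E)}\le\Lambda\epsilon\,|\{0<\zeta<\epsilon\}|^{1/2}\|\nabla\zeta_\epsilon\|_{L^2}.
$$

Poincaré's inequality gives $|\{\zeta\ge\epsilon\}|\le C|\{0<\zeta<\epsilon\}|\to0$. Thus $\zeta\le0$, and likewise $\zeta\ge0$. So $T_{b,c}$ is invertible.

If the bound were not uniform, there would be $\zeta_n$ of norm one with $T_{b_n,c_n}\zeta_n\to0$. Along a subsequence, $(b_n,c_n)$ converges weakly\* to an admissible pair $(b,c)$, and $\zeta_n\to\zeta$ weakly in $W^{1,3/2}$ and strongly in $L^3$. Then $T_{b,c}\zeta=0$, while $\zeta\neq0$ by the first estimate. This is a contradiction. ∎

**Local coordinates.** Let $P\in\Gamma$ have interior angle $\omega$, with $\omega=\pi$ if $P$ is not a vertex, and put $\lambda=\pi/\omega>1/2$. We call $P$ *reentrant* if $\omega>\pi$. Choose $R\le1/4$ and an isometric complex coordinate $z$ such that $P=0$ and $\Omega$ coincides with $\{0<\arg z<\omega\}$ in $\{|z|<3R\}$. At a vertex, either edge may be placed on the positive real axis.

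For a function $h$ on $\Gamma$, let $\tilde h=h|_{(-2R,2R)}$ if $\omega=\pi$. At a vertex, let $\tilde h$ be the even extension of $h|_{(0,2R)}$. Finally, put

$$
p_d(s)=\frac1\pi\log^+\frac d{|s|},\qquad \mathcal Nv=T_{0,1}^{-1}v\quad(v\in L^\infty(\Gamma)).
$$

Thus $\mathcal Nv$ solves $-\Delta\psi+\psi=0$, $\partial_n\psi=v$. The next two lemmas are proved in the Appendix.

**Lemma 2.2** *On $\Gamma$ we have $\mathcal Nv(x)=\int_\Gamma G(x,\xi)v(\xi)\,d\sigma(\xi)$ with a symmetric kernel $G$. In the coordinates at $P$,*

$$
G(x,\xi)=\frac1\pi\log\frac1{|x-\xi|}+\frac{\lambda-1}\pi\log\frac1{|x|+|\xi|}+O(1)\qquad(|x|,|\xi|<R).\tag{2.3}
$$

*Moreover, for a.a. $x\in\Gamma$ and $0<t\le1/2$,*

$$
\int_\Gamma|G(x,\xi)v(\xi)|\,d\sigma(\xi)\le C\Big(\|v\|_1\log\frac1t+t\|v\|_{L^\infty}\Big).\tag{2.4}
$$

**Lemma 2.3** *Let $\|\psi\|_*\le1$ and $h=\partial_n\psi$. There is a number $c_\psi$, with $|c_\psi|\le C$ and $c_\psi=0$ unless $P$ is reentrant, with the following property. For every $0<d\le R/2$, the function*

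$$
\psi(x)-(p_d*\tilde h)(x)-c_\psi x^\lambda
$$

*has Lipschitz constant at most $C\log(1/d)$ on $(-R/2,R/2)$ if $\omega=\pi$, and on $(0,R/2)$ otherwise.*

Since $|p_d*\tilde h|\le Cd$, the choice $d=|x-x'|$ shows that, for $|x-x'|\le R/2$,

$$
\psi(x)-\psi(x')=c_\psi(x^\lambda-x'^\lambda)+O\Big(|x-x'|\log\frac1{|x-x'|}\Big).\tag{2.5}
$$

## 3. The control problem

A feasible control $\bar u$ is a *local solution of radius $\varepsilon>0$* if $J(\bar u)\le J(u)$ for all feasible $u$ with $\|u-\bar u\|_1\le\varepsilon$.

A *relaxed control* is a measurable family $\nu=(\nu_x)_{x\in\Gamma}$ of probability measures on $K$. We write $\langle\nu,\phi\rangle(x)=\int_K\phi(x,s)\,d\nu_x(s)$ and $u_\nu=\langle\nu,s\rangle$. With $w=w_{u_\nu}$, we set

$$
J(\nu)=\int_\Omega\hat L(x,w)\,dx+\int_\Gamma\langle\nu,\hat l(x,w,\cdot)+g\rangle\,d\sigma.
$$

Ordinary controls correspond to Dirac measures.

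Fix a relaxed control $\bar\nu$ with state $\bar w$, and let $T=T_{b,c}$ with $b=B_w(\cdot,\bar w)$ and $c=\hat f_w(\cdot,\bar w)$. By Lemma 2.1 there is a unique adjoint state $\bar\varphi$, with $\|\bar\varphi\|_{W^{1,3}}\le C$, such that

$$
\langle T\zeta,\bar\varphi\rangle=\int_\Omega\hat L_w(x,\bar w)\zeta\,dx+\int_\Gamma\langle\bar\nu,\hat l_w(x,\bar w,\cdot)\rangle\zeta\,d\sigma\quad\forall\zeta\in W^{1,3/2}(\Omega).\tag{3.1}
$$

The Hamiltonian is

$$
\bar H(x,s)=\hat l(x,\bar w(x),s)+g(s)+\bar\varphi(x)s.
$$

Equations (2.1) and (3.1) give $\Delta\bar w=\operatorname{div}[B(x,\bar w)]+\hat f$ and $\Delta\bar\varphi=-b\cdot\nabla\bar\varphi+c\bar\varphi-\hat L_w$. For an ordinary control $\bar u$ we therefore have

$$
\partial_n\bar w=\bar u+B(x,\bar w)\cdot\vec n,\qquad\partial_n\bar\varphi=\hat l_w(x,\bar w,\bar u),\qquad\|\bar w\|_*+\|\bar\varphi\|_*\le C.\tag{3.2}
$$

By (F3), $\bar w$ is bounded in $H^1(\Gamma)\subset C^{0,1/2}(\Gamma)$.

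**Proposition 3.1** *For a relaxed control $\nu$, put $v=u_\nu-u_{\bar\nu}$ and $q=-\langle\nu-\bar\nu,\hat l_w(x,\bar w,\cdot)\rangle$. Then*

$$
J(\nu)-J(\bar\nu)=\int_\Gamma\langle\nu-\bar\nu,\bar H\rangle\,d\sigma-\iint_{\Gamma\times\Gamma}G(x,\xi)q(x)v(\xi)+O\big(\|v\|_1^2+\|v\|_1\|q\|_1\big).\tag{3.3}
$$

*Proof.* The difference $\zeta$ of the states solves $T_{b',c'}\zeta=v$, where $b',c'$ are the means of $B_w,\hat f_w$ between the two states. Lemma 2.1 and the embedding $W^{1,3}\subset C(\bar\Omega)$ give

$$
\|\zeta\|_{L^3(\Omega)}+\|\zeta\|_{L^2(\Gamma)}\le C\|\zeta\|_{W^{1,3/2}}\le C\|v\|_1.
$$

Since $T_{0,1}(\zeta-\mathcal Nv)=(T_{0,1}-T_{b',c'})\zeta$, fact (F2) yields

$$
\|\zeta-\mathcal Nv\|_{C(\bar\Omega)}\le C\|\zeta\|_{L^3(\Omega)}\le C\|v\|_1.
$$

From $|b-b'|+|c-c'|\le C|\zeta|$ and Hölder's inequality we get

$$
\langle T\zeta,\bar\varphi\rangle=\int_\Gamma v\bar\varphi\,d\sigma+O(\|v\|_1^2).
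$$

Finally, Taylor's formula in $w$ and (3.1) give

$$
J(\nu)-J(\bar\nu)=\int_\Gamma\langle\nu-\bar\nu,\hat l(x,\bar w,\cdot)+g\rangle\,d\sigma+\langle T\zeta,\bar\varphi\rangle-\int_\Gamma q\zeta\,d\sigma+O(\|v\|_1^2).
$$

Together these relations prove (3.3). ∎

We record the form of Pontryagin's principle that we need.

**Corollary 3.1** *Let $\bar\nu$ be a minimizer among relaxed controls, or an ordinary local solution. Then, for a.a. $x$, the measure $\bar\nu_x$ is supported in $\operatorname{argmin}_K\bar H(x,\cdot)$.*

*Proof.* Let $x$ be a Lebesgue point of $\langle\bar\nu,\bar H\rangle$ and let $s\in K$. Replace $\bar\nu$ by the Dirac measure at $s$ on an arc of length $r$ centered at $x$. By (2.4), the last two terms of (3.3) are $O(r^2\log(1/r))$. Dividing by $r$ and letting $r\to0$ gives $\langle\bar\nu,\bar H\rangle(x)\le\bar H(x,s)$. The set of minimizers is closed because $g$ is lower semicontinuous. ∎

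## 4. Existence of optimal controls

**Theorem 4.1** *Suppose that Assumptions 2.1–2.3 and (1.2) hold. Then $(\mathcal P)$ has a solution, and every relaxed minimizer is an ordinary control. Every minimizing sequence has a subsequence that converges strongly in $L^2(\Gamma)$ to a solution.*

*Proof.* The relaxed controls form a weakly\* sequentially compact subset of $L^1(\Gamma;C(K))^*$; see Warga (1972). If $\nu_n\to\nu$ weakly\*, then the states converge uniformly, by (F1) and compactness. Since $g$ is an increasing limit of continuous functions, $J(\nu)\le\liminf J(\nu_n)$. Hence a relaxed minimizer exists.

Let $\bar\nu$ be any relaxed minimizer, and put $s^+(x)=\max\operatorname{supp}\bar\nu_x$. In the coordinates at a point that is not a vertex, let $\nu_x$ be the Dirac measure at $s^+(x)$ on $(-r,r)$, and let $\nu_x=\bar\nu_x$ elsewhere.

The first term of (3.3) vanishes by Corollary 3.1. Also $v\ge0$, and $\kappa v\le q\le Cv$ by (2.2). Thus (2.3) gives

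$$
0\le J(\nu)-J(\bar\nu)\le-\Big(\frac\kappa\pi\log\frac1{2r}-C\Big)\|v\|_1^2.
$$

For small $r$ this forces $v=0$, so $\bar\nu_x$ is a Dirac measure a.e. in $(-r,r)$. Countably many such intervals cover $\Gamma$ up to its vertices. So $\bar\nu$ is an ordinary control, and it solves $(\mathcal P)$.

The two problems therefore have the same value. A minimizing sequence of $(\mathcal P)$ has a subsequence that converges, as relaxed controls, to a minimizer $\bar u$. Then $u_n\rightharpoonup\bar u$ and $u_n^2\rightharpoonup\bar u^2$, which implies strong convergence in $L^2(\Gamma)$. ∎

## 5. Regularity of optimal controls

We write $\operatorname{Var}(u;\Gamma')$ for the mass in $\Gamma'$ of the tangential distributional derivative of $u$.

**Theorem 5.1** *Suppose that Assumptions 2.1–2.3 and (1.2) hold, and let $\bar u$ be a local solution of radius $\varepsilon$.*

*(i) If $\Gamma'\subset\Gamma$ is closed and contains no reentrant vertex, then $\bar u$ has bounded variation near $\Gamma'$, and*

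$$
\operatorname{Var}(\bar u;\Gamma')\le C(\Omega,a,f,L,l,k,\varepsilon,\Gamma').\tag{5.1}
$$

*In particular, $\Gamma'=\Gamma$ is allowed if $\Omega$ is convex.*

*(ii) If $l_{yu}$ does not depend on $u$, then (5.1) holds with $\Gamma'=\Gamma$ in every polygon.*

*(iii) If $K$ is finite, then in every polygon $\bar u$ agrees a.e. with a piecewise constant function having finitely many jumps.*

For global solutions one may take $\varepsilon=1$. If $K$ is finite and (5.1) holds on $\Gamma$, the number of jumps is at most $C$ divided by the smallest gap in $K$.

*Proof.* Fix $P\in\Gamma$ and its coordinates. Let

$$
r\le\min\{R/8,\ \varepsilon/(4k)\},\qquad 0<t\le r/8,\qquad 0<d\le r.
$$

In Steps 1–3 the constants do not depend on $r,t,d$. Put $I_\rho=(-\rho,\rho)$ if $\omega=\pi$, and $I_\rho=(2t,\rho)$ at a vertex. For $x\in I_{2r}$, write

$$
x_\pm=x\pm t,\qquad u_\pm=\bar u(x_\pm),\qquad\delta\psi(x)=\psi(x_+)-\psi(x_-),
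$$

$$
v(x)=u_+-u_-,\qquad q(x)=\hat l_w(x,\bar w(x),u_-)-\hat l_w(x,\bar w(x),u_+).
$$

By (2.2), $q$ has the sign of $v$, and $\kappa|v|\le|q|\le C|v|$. We shall prove that $\int_{I_{r/2}}|v|=O(t)$ for a suitable $r$.

*Step 1: two spike variations.* Let $A\subset I_r$ be measurable and $m=\int_A|v|$. We use two competitors. The first takes the value $u_+$ at $x_-$ for $x\in A$. The second takes the value $u_-$ at $x_+$ for $x\in A$. Each equals $\bar u$ elsewhere, so each is feasible and within distance $\varepsilon$ of $\bar u$.

When their Hamiltonian increments are added, $g$ cancels:

$$
\begin{aligned}
&\bar H(x_-,u_+)-\bar H(x_-,u_-)+\bar H(x_+,u_-)-\bar H(x_+,u_+)\\
&\quad=-\int_{u_-}^{u_+}\{\hat l_u(x_+,\bar w(x_+),s)-\hat l_u(x_-,\bar w(x_-),s)\}\,ds-v\,\delta\bar\varphi\\
&\quad=q\,\delta\bar w-v\,\delta\bar\varphi+O(t|v|).
\end{aligned}\tag{5.2}
$$

The last step uses Assumption 2.3 and $|\bar w(x_\pm)-\bar w(x)|^2\le Ct$.

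In the double integral of (3.3), $\hat l_w$ is evaluated at $(x_\pm,\bar w(x_\pm))$. Evaluating it at $(x,\bar w(x))$ instead changes the factor $q$ by $O(t^{1/2}|v|)$. By (2.4), the resulting error is at most

$$
Ct^{1/2}m\,(m\log(1/t)+t)\le Cm(m+t).
$$

Adding (3.3) for the two competitors and using local optimality, we obtain

$$
\iint_{A\times A}\{G(x_-,\xi_-)+G(x_+,\xi_+)\}\,q(x)v(\xi)\le\int_A(q\,\delta\bar w-v\,\delta\bar\varphi)+Cm(m+t).\tag{5.3}
$$

*Step 2: the increments of $\bar w$ and $\bar\varphi$.* Define the symmetric kernel

$$
\Pi(x,\xi)=\begin{cases}p_d(x-\xi)&\text{if }\omega=\pi,\\ p_d(x-\xi)-p_d(x+\xi)&\text{at a vertex.}\end{cases}
$$

We have $0\le\Pi\le p_d(x-\xi)$. At a vertex we also have $\Pi\le\frac1\pi\log\frac{x+\xi}{|x-\xi|}$, and $x_\pm+\xi_\pm$ is comparable to $x+\xi$ for $x,\xi\in I_r$. In both cases (2.3) gives

$$
G(x_\pm,\xi_\pm)\ge\Pi(x,\xi)+\frac\lambda\pi\log\frac1r-C\qquad(x,\xi\in I_r).\tag{5.4}
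$$

For bounded $h$ and $x\in I_r$,

$$
\delta(p_d*\tilde h)(x)=\int_{I_{2r}}\Pi(x,\xi)\,\delta h(\xi)\,d\xi+O(t\|h\|_{L^\infty}).
$$

For $\omega=\pi$ there is no error term. At a vertex, the formula holds because $\delta\tilde h$ is odd and $\int_0^{2t}\Pi(x,\xi)\,d\xi\le Ct$.

By (3.2), both $\delta(\partial_n\bar w)-v$ and $\delta(\partial_n\bar\varphi)+q$ are bounded in modulus at $\xi$ by

$$
C\big(t+|\bar w(\xi_+)-\bar w(\xi)|+|\bar w(\xi_-)-\bar w(\xi)|\big).
$$

This is $O(t)$ in $L^2(I_{2r})$, since $\bar w$ is bounded in $H^1(\Gamma)$. Also $\|p_d\|_{L^2}\le C$. Lemma 2.3 therefore gives, on $I_r$,

$$
\begin{aligned}
\delta\bar w(x)&=\int_{I_{2r}}\Pi(x,\xi)v(\xi)\,d\xi+c_{\bar w}\,\delta(x^\lambda)+O(t\log(1/d)),\\
\delta\bar\varphi(x)&=-\int_{I_{2r}}\Pi(x,\xi)q(\xi)\,d\xi+c_{\bar\varphi}\,\delta(x^\lambda)+O(t\log(1/d)).
\end{aligned}\tag{5.5}
$$

Put

$$
\Phi(s)=c_{\bar w}\,\hat l_w(P,\bar w(P),s)+c_{\bar\varphi}\,s.
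$$

This function vanishes unless $P$ is reentrant. In the reentrant case, $0<\delta(x^\lambda)\le Ctx^{\lambda-1}$ on $I_r$, and freezing $(x,\bar w(x))$ at $P$ changes $q$ by $O(x^{1/2}|v|)$. Since $\lambda>1/2$,

$$
(c_{\bar w}q-c_{\bar\varphi}v)\,\delta(x^\lambda)=-\{\Phi(u_+)-\Phi(u_-)\}\,\delta(x^\lambda)+O(t|v|).\tag{5.6}
$$

*Step 3: cancellation of the singular terms.* Let $D$ be one of the sets $\{v>0\}$, $\{v<0\}\subset I_{2r}$, and suppose that

$$
\Phi(u_+)\ge\Phi(u_-)\quad\text{a.e. in }D\cap I_r.\tag{5.7}
$$

We verify this in Step 5. For $r/2\le\rho\le r$, put $A_\rho=D\cap I_\rho$ and $m(\rho)=\int_{A_\rho}|v|$. Insert (5.5)–(5.7) into (5.3) with $A=A_\rho$. The right-hand side is then at most

$$
\int_{A_\rho}\int_{I_{2r}}\Pi(x,\xi)\{q(x)v(\xi)+v(x)q(\xi)\}\,d\xi\,dx+Cm(\rho)\Big(m(\rho)+t\log\frac1d\Big).
$$

We split the inner integral into three parts.

- Points $\xi\notin D$ contribute a nonpositive amount, because $q$ and $v$ have the same sign.
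- Points $\xi\in A_\rho$ contribute $2\iint_{A_\rho\times A_\rho}\Pi\,q(x)v(\xi)$. By (5.4), this cancels against the left-hand side of (5.3).
- The remaining points contribute at most $C\mathcal R(\rho)$, where

$$
\mathcal R(\rho)=\int_{A_\rho}\int_{D\setminus I_\rho}p_d(x-\xi)\,|v(x)|\,|v(\xi)|\,d\xi\,dx.
$$

Since $q(x)v(\xi)\ge\kappa|v(x)||v(\xi)|$ on $A_\rho\times A_\rho$, we are left with

$$
m(\rho)^2\log\frac1r\le C\mathcal R(\rho)+Cm(\rho)\Big(m(\rho)+t\log\frac1d\Big).
$$

Let $r/2\le s$ and $s+2d\le r$, and average over $\rho\in(s,s+d)$. A pair $(x,\xi)$ contributes to $\mathcal R(\rho)$ only if $|x|<\rho\le|\xi|$ and $|x-\xi|<d$. Both points then lie in $A_{s+2d}$, and the admissible $\rho$ have measure at most $|x-\xi|$. As $|x-\xi|\,p_d(x-\xi)\le d$, the average of $\mathcal R$ is at most $m(s+2d)^2$. Hence

$$
m(s)^2\log\frac1r\le C_0\,m(s+2d)\Big(m(s+2d)+t\log\frac1d\Big).\tag{5.8}
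$$

*Step 4: iteration.* Fix $r$ so small that $\log(1/r)\ge4C_0$. Then (5.8) gives

$$
m(s)\le\tfrac12m(s+2d)+\tfrac t2\log(1/d).
$$

Apply this with $s_0=r/2$, $d_j=2^{-j-3}r$ and $s_{j+1}=s_j+2d_j$. Since $m$ is bounded,

$$
m(r/2)\le t\sum_{j\ge0}2^{-j-1}\log(1/d_j)\le Ct\log(1/r).
$$

The integral of $v$ over an interval has modulus at most $4kt$. Therefore

$$
\int_{I_{r/2}}|\bar u(x+t)-\bar u(x-t)|\,dx\le2m(r/2)+4kt\le Ct\log(1/r).
$$

Letting $t\to0$ bounds the variation of $\bar u$ on $(-r/2,r/2)$ if $\omega=\pi$, and on $(0,r/2)$ at a vertex. At a vertex the same argument applies to the other edge, and the jump at $P$ is at most $2k$.

*Step 5: verification of (5.7).* If $P$ is not reentrant, then $\Phi=0$. If $l_{yu}$ is independent of $u$, then $\Phi$ is affine, and one of the two choices of $D$ satisfies (5.7). In both cases $r$ is independent of $K$, $g$ and $\bar u$, so a finite covering proves (i) and (ii).

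Let $K$ be finite and $P$ reentrant. By (2.5),

$$
\bar H(x,s)=\bar H(P,s)+\Phi(s)x^\lambda+o(x^\lambda)\qquad(x\searrow0,\ s\in K).
$$

For small $x$, every minimizer of $\bar H(x,\cdot)$ thus minimizes $\Phi$ among the minimizers of $\bar H(P,\cdot)$. By Corollary 3.1, $\Phi(\bar u)$ is a.e. constant near $P$ on this edge. So (5.7) holds after decreasing $r$. Then $\bar u$ has bounded variation on $\Gamma$, which proves (iii). ∎

The uniformity in $K$ and $g$ gives an error estimate that needs no second-order condition.

**Corollary 5.1** *Suppose that Assumptions 2.1–2.3 and (1.2) hold and that $\Omega$ is convex. Let $\mathcal U_h$ be the set of feasible controls that are constant on each arc of a partition of mesh size $h\le1/2$. Then, with $C$ independent of $K$, $g$ and the partition,*

$$
0\le\inf_{\mathcal U_h}J-\min(\mathcal P)\le Ch^2\log(1/h).
$$

*Proof.* Let $\bar u$ be a solution, represented by a function that is continuous off a countable set. In each arc choose a continuity point $x'$ at which the minimum condition holds, and set $u_h=\bar u(x')$ on that arc. By Theorem 5.1, $v=u_h-\bar u$ satisfies $\|v\|_1\le Ch$.

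For $x$ in the arc we have $\bar H(x',u_h)\le\bar H(x',\bar u(x))$. Together with (2.5), this gives

$$
\bar H(x,u_h)-\bar H(x,\bar u(x))\le Ch\log(1/h)\,|v(x)|.
$$

Now apply (3.3), and (2.4) with $t=h$. ∎

## 6. The role of the corners and of the sign condition

Reentrant vertices cannot be admitted in Theorem 5.1 (i).

**Theorem 6.1** *Let $P$ be a reentrant vertex of $\Omega$. There are data satisfying Assumptions 2.2, 2.3 and (1.2), with $a=1$, $K$ countable and $g$ continuous, for which $(\mathcal P)$ has a unique solution, and this solution has infinitely many jumps of size greater than $2$ accumulating at $P$.*

*Proof.* We use the coordinates at $P$, so $|x|$ is the distance to $P$. The edge on the positive real axis is called the first edge. Constants $c,C>0$ are independent of the parameter $\tau$ below.

*Step 1: the data.* Fix $\lambda<\beta<\gamma<1$, and put

$$
x_j=2^{-j}R/8,\qquad\phi_j=x_j^{\beta-\lambda},\qquad u_0=0,\qquad u_j=(-1)^j(1+\phi_j)^{1/2}\quad(j\ge1).
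$$

Let $k=2$ and $K=\{u_j:j\ge0\}\cup\{-1,1\}$. Define $\bar u=u_j$ on $(x_j,x_{j-1})$ for $j\ge1$, and $\bar u=0$ on $\Gamma\setminus(0,x_0)$.

Let $Q(s)=s^2+5s-1$, so that $Q'\ge1$ on $[-2,2]$. Let $S=\chi\operatorname{Re}z^\lambda$, with the radial cutoff $\chi$ of the Appendix. Then $\Delta S\in L^\infty(\Omega)$ and $\partial_nS=0$.

For $\psi=\mathcal N\bar u$ and $\psi=\mathcal NQ(\bar u)$, denote $\psi-\psi(P)-c_\psi S$ by $y_1$ and $\varphi_1$, respectively. By (2.5), these functions are $O(x^\beta)$ on the first edge and $O(|x|^\lambda)$ on the second. For $\tau\ge1$, put

$$
\bar y=\tau S+y_1,\qquad\bar\varphi=5\tau S-\varphi_1,
$$

$$
f=y-(1-\Delta)\bar y,\qquad L=y\,(1-\Delta)\bar\varphi,\qquad l=-yQ(u)+(\tau h^0(x)+h^1(x))\theta(u),\qquad g=\tau g^0+g^1.
$$

Here $\theta$ is smooth, $\theta(0)=1$, and $\theta(s)=0$ for $|s|\ge1$. The Lipschitz functions $h^i$ and the continuous functions $g^i$ are chosen next.

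The assumptions and (1.2) hold, and $\bar y,\bar\varphi$ are the state and adjoint state of $\bar u$. With $\eta(x,s)=-y_1(x)Q(s)-\varphi_1(x)s$, we have $\bar H=\tau H^0+H^1$, where

$$
H^0=g^0(s)-S(x)(s^2-1)+h^0(x)\theta(s),\qquad H^1=g^1(s)+\eta(x,s)+h^1(x)\theta(s).
$$

Let $g^0$ and $g^1$ vanish at $0$ and $\pm1$. For $j\ge1$, set

$$
g^0(u_j)=\sum_{n\ge j}x_n^\lambda(\phi_n-\phi_{n+1}),\qquad g^1(u_j)=\sum_{n\ge j}\{\eta(x_n,u_{n+1})-\eta(x_n,u_n)\}.
$$

Then $g^0(u_j)$ is a fixed positive multiple of $x_j^\beta$, and $|g^1|\le Cg^0$. For $n\ge1$ and $0<x<R$,

$$
H^0(x,u_{n+1})-H^0(x,u_n)=(\phi_n-\phi_{n+1})(x^\lambda-x_n^\lambda),\qquad H^1(x_n,u_{n+1})=H^1(x_n,u_n).\tag{6.1}
$$

Let $W_j=(\frac78x_j,\frac98x_j)$ and $M(x)=\min_{s\in K\setminus\{0\}}H^0(x,s)$. The function $M$ is nonpositive, vanishes where $S\le0$, and is Lipschitz away from $P$. So we can choose a Lipschitz function $h^0$, vanishing near $P$, such that $S+h^0-M$ is positive on $(0,x_0)$, negative on $\Gamma\setminus[0,x_0]$, and equal to $x_0-x$ on $W_0$. Choose $h^1$ Lipschitz and vanishing near $P$, with $H^1(x_0,u_1)=H^1(x_0,u_0)$.

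*Step 2: growth of the Hamiltonian.* For $s\ne\bar u(x)$, write

$$
\mathcal E(x,s)=\bar H(x,s)-\bar H(x,\bar u(x))=\tau\mathcal E^0+\mathcal E^1.
$$

Call $(x,s)$ *adjacent* if $x\in W_j$ and $\{s,\bar u(x)\}=\{u_j,u_{j+1}\}$ for some $j\ge0$. In that case put

$$
e=|x-x_j|,\qquad\mu_j=(u_j-u_{j+1})(Q(u_j)-Q(u_{j+1}))>0.
$$

We claim that, for large $\tau$,

$$
\mathcal E(x,s)\ge\begin{cases}e\big(\frac2\pi\mu_j\log\frac1e+c\tau x_j^{\beta-1}\big)&\text{if }(x,s)\text{ is adjacent},\\ c\tau|x|^\beta&\text{otherwise.}\end{cases}\tag{6.2}
$$

For a pair that is not adjacent, it suffices to show $\mathcal E^0\ge c|x|^\beta$ and $|\mathcal E^1|\le C\mathcal E^0$. There are four cases.

- Let $x\in(x_i,x_{i-1})$ and $s=u_j$ with $1\le j\le\infty$, where $j=\infty$ stands for $s=\pm1$. By (6.1), $\mathcal E^0$ is the sum of $(\phi_n-\phi_{n+1})|x^\lambda-x_n^\lambda|$ over $\min(i,j)\le n<\max(i,j)$. The $n$-th term is at least $cx_n^\beta$ unless $x\in W_n$. Hence $\mathcal E^0\ge c(x^\beta+x_j^\beta)$, while $|\mathcal E^1|\le C(x^\beta+x_j^\beta)$.
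- Let $s=0$ and let $x$ be near $P$ on the first edge. Then $\mathcal E^0=S-M\ge x^\lambda$ and $|\mathcal E^1|\le Cx^\beta$.
- Let $x$ be near $P$ on the second edge. Then $\mathcal E^0\ge g^0(s)+|x|^\lambda\ge c|\mathcal E^1|$.
- In the remaining cases $x$ stays away from $P$, and $\mathcal E^1$ is bounded. Outside $W_0$ we have $\mathcal E^0\ge|S+h^0-M|\ge c$. Inside $W_0$, only $x>x_0$ and $s\notin\{u_0,u_1\}$ remain, and then $\mathcal E^0\ge H^0(x,s)-H^0(x,u_1)\ge c$ by (6.1).

For an adjacent pair, (6.1) and the choice of $h^0$ give $\mathcal E^0\ge cx_j^{\beta-1}e$. The control $\bar u$ has exactly one jump in $V_j=(\frac34x_j,\frac54x_j)$. Lemma 2.3 with $d=x_j/8$ therefore gives, on $W_j$,

$$
\begin{aligned}
y_1'&=(u_j-u_{j+1})\,p_d(x-x_j)+O(\log(1/x_j)),\\
\varphi_1'&=(Q(u_j)-Q(u_{j+1}))\,p_d(x-x_j)+O(\log(1/x_j)).
\end{aligned}
$$

We integrate from $x_j$, where the two values of $H^1$ agree, and find

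$$
\mathcal E^1\ge e\Big(\frac2\pi\mu_j\log\frac1e-C\log\frac1{x_j}\Big).
$$

Since $\log(1/x_j)\le Cx_j^{\beta-1}$, this proves (6.2).

*Step 3: global optimality.* Let $u$ be feasible, and put $v=u-\bar u$, $q=Q(u)-Q(\bar u)$ and $Z=\{v\ne0\}$. We order the points of $Z$ by

$$
\rho(x)=\begin{cases}x_j^{\gamma-1}|x-x_j|&\text{if }(x,u(x))\text{ is adjacent and }x\in W_j,\\|x|^\gamma&\text{otherwise.}\end{cases}
$$

The level sets of $\rho$ are null sets. Since $\sum_jx_j^{1-\gamma}<\infty$, the set $Z_x=\{\xi\in Z:\rho(\xi)<\rho(x)\}$ has measure at most $C\rho(x)$.

For the present data, $y_u-\bar y=\mathcal Nv$ and $L,l$ are affine in $y$, so (3.3) holds without remainder. By the symmetry of $G$,

$$
J(u)-J(\bar u)=\int_Z\{\mathcal E(x,u(x))-F(x)\}\,d\sigma,\qquad F(x)=\int_{Z_x}G(x,\xi)\{q(x)v(\xi)+v(x)q(\xi)\}\,d\sigma(\xi).
$$

If $(x,u(x))$ is not adjacent, (2.4) gives $F(x)\le C|x|^\gamma(1+|\log|x||)\le C|x|^\beta$.

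Let $(x,u(x))$ be adjacent, with $x\in W_j$. Points outside $V_j$ are at distance at least $cx_j$ from $x$. They contribute at most $C\rho(x)\log(1/x_j)\le Cx_j^{\beta-1}e$ to $F(x)$.

If $\xi\in Z_x\cap V_j$, then $(\xi,u(\xi))$ is adjacent, since otherwise $\rho(\xi)\ge(3x_j/4)^\gamma>\rho(x)$. Hence $\xi\in W_j$ and $|\xi-x_j|<e$. The expression in braces in $F$ equals $2\mu_j$ if $x$ and $\xi$ lie on the same side of $x_j$, and $-2\mu_j$ otherwise. By (2.3),

$$
F(x)\le\frac2\pi\mu_j\int_0^e\log\frac1s\,ds+Cx_j^{\beta-1}e\le e\Big(\frac2\pi\mu_j\log\frac1e+Cx_j^{\beta-1}\Big).
$$

The logarithmic term is exactly the one in (6.2). So for large $\tau$, independent of $u$, we have $\mathcal E(x,u(x))>F(x)$ a.e. in $Z$. Thus $J(u)>J(\bar u)$ unless $u=\bar u$ a.e. ∎

Reversing the sign in (1.2) has the opposite effect on switching.

**Proposition 6.1** *Suppose that Assumptions 2.1–2.3 hold and $l_{yu}>0$. Then a local solution cannot have two different essential one-sided limits at a point that is not a vertex.*

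*Proof.* Suppose it does. Choose the coordinates so that $\bar u$ jumps upward at $0$. By (3.2), both $\partial_n\bar w$ and $\partial_n\bar\varphi$ jump upward there. Let $h$ be either of them. For a small fixed $d$ and $t<d$,

$$
\delta(p_d*h)(0)=\int_0^\infty\{p_d(t-\xi)-p_d(t+\xi)\}\{h(\xi)-h(-\xi)\}\,d\xi\ge c\int_{-t}^tp_d(s)\,ds
$$

with $c>0$. By Lemma 2.3, $\delta\bar w(0)/t$ and $\delta\bar\varphi(0)/t$ tend to $+\infty$.

Identity (5.2) does not use (1.2). At $x=0$ its left-hand side is nonnegative for a.a. $t$, by Corollary 3.1. Its right-hand side is negative for a.a. small $t$, because now $v>0>q$. This is a contradiction. ∎

**Remark 6.1** The strict inequality in (1.2) cannot be weakened to $l_{yu}\le0$. Take $a=1$, $f=y$, $L=y^2$, $l=\vartheta yu$, $g=0$ and $K=\{-1,1\}$, so that

$$
J(u)=\|y_u\|_{L^2(\Omega)}^2+\vartheta\|y_u\|^2_{H^1(\Omega)}.
$$

For $\vartheta\ge0$, rapidly oscillating controls show that the infimum is $0$, and it is not attained. For every $\vartheta<0$, optimal controls exist and switch finitely often.

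## A. The Neumann function near a boundary point

Let $\chi$ be a smooth radial cutoff with $\chi=1$ for $|z|\le R$ and $\chi=0$ for $|z|\ge2R$. On the closed sector $\{0\le\arg z\le\omega\}$, put

$$
N(x,z)=-\frac1\pi\log|x^\lambda-z^\lambda|.
$$

The map $z\mapsto z^\lambda$ is injective on this sector, and its derivative does not vanish away from $0$. By homogeneity and compactness,

$$
C^{-1}\le\frac{|x^\lambda-z^\lambda|}{|x-z|\,(|x|+|z|)^{\lambda-1}}\le C.\tag{A.1}
$$

If $\|\psi\|_*<\infty$ and $h=\partial_n\psi$, then for $x\in\Gamma$ with $|x|\le R$,

$$
\psi(x)=\int_\Gamma N(x,z)\chi h\,d\sigma(z)-\int_\Omega N(x,z)\Delta(\chi\psi)\,dz.\tag{A.2}
$$

To see this, transplant $\chi\psi$ to the half-plane by $z\mapsto z^\lambda$ and reflect it evenly. The result has compact support, so it is the logarithmic potential of its Laplacian. Changing variables back gives (A.2).

*Proof of Lemma 2.2.* For $\psi=\mathcal Nv$, fact (F2) gives $\|\psi\|_{W^{1,3/2}}\le C\|v\|_1$. Since $\Delta\psi=\psi$, also $\|\Delta(\chi\psi)\|_{L^{3/2}}\le C\|v\|_1$. By (A.1), $N(x,\cdot)$ is bounded in $L^3$ on the support of $\chi$. So the last term of (A.2) defines a bounded operator from $L^1$ to $L^\infty$, and such an operator has a bounded kernel.

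Hence $G=\chi N+O(1)$ for $|x|\le R$, and $G$ is symmetric because $T_{0,1}$ is. Now (A.1) gives (2.3). A finite covering of $\Gamma$ gives

$$
|G(x,\xi)|\le C\Big(1+\log^+\frac1{|x-\xi|}\Big)\le C\Big(\log\frac1t+\log^+\frac t{|x-\xi|}\Big),
$$

and (2.4) follows by integration. ∎

*Proof of Lemma 2.3.* Put $N_1=N$ if $\lambda\ge1$, and $N_1=N-\frac1\pi x^\lambda\operatorname{Re}z^{-\lambda}$ if $\lambda<1$. In the second case $|z|^{-\lambda}\in L^1(\Gamma)\cap L^{3/2}(\Omega)$, so the subtracted kernel contributes a term $c_\psi x^\lambda$ to (A.2), with $|c_\psi|\le C$. We have

$$
\partial_xN_1=-\frac\lambda\pi\operatorname{Re}\frac{x^{\lambda-1}}{x^\lambda-z^\lambda}\quad(\lambda\ge1),\qquad\partial_xN_1=-\frac\lambda\pi\operatorname{Re}\frac{x^{2\lambda-1}}{z^\lambda(x^\lambda-z^\lambda)}\quad(\lambda<1).
$$

By (A.1) and $\lambda>1/2$, we get $|\partial_xN_1|\le C(|z|^{-1}+|x-z|^{-1})$. This is bounded in $L^{3/2}(\Omega)$ uniformly in $x$. So the volume integral with kernel $N_1$ is Lipschitz in $x$.

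At a vertex, consider for $\xi>0$ the two kernels

$$
\partial_x\Big[N_1(x,\xi)+\frac1\pi\log|x^2-\xi^2|\Big]\qquad\text{and}\qquad\partial_xN_1(x,\xi e^{i\omega}).
$$

Both are homogeneous of degree $-1$. For $x=1$ they are locally bounded in $(0,\infty)$, because the poles at $\xi=1$ cancel. They are integrable at $0$. At infinity they are $O(\xi^{-\min(\lambda,2)})$ if $\lambda>1$, and $O(\xi^{-2\lambda})$ if $\lambda<1$. Hence their $L^1(0,\infty)$ norms are finite and independent of $x$.

It follows, at vertices and at all other points, that

$$
\psi(x)-c_\psi x^\lambda+\frac1\pi\int_{\mathbb R}\log|x-\xi|\,\chi(\xi)\tilde h(\xi)\,d\xi
$$

has Lipschitz constant at most $C$. Finally,

$$
-\frac1\pi\log|s|-p_d(s)=-\frac1\pi\log\max(d,|s|),
$$

and the derivative of this function has $L^1(-3R,3R)$ norm at most $C\log(1/d)$. Since $\chi(\xi)=1$ whenever $|x|<R/2$ and $|x-\xi|\le d$, the lemma follows. ∎
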